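\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{{\tt d}}
\newcommand{\wspc}{\mathcal{D}}
\newcommand{\free}{\mathcal{F}}
\newcommand{\conf}{\mathcal{C}}
\newcommand{\cpt}{\mathcal{K}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\locost}{\mathcal{L}}
\newcommand{\cent}{{\tt c}}
\newcommand{\floorN}{\underline{\nu}_N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\triangle$}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Limits of Timer-Based Coverage Control:\\ An Accuracy Floor and the Price of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
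\maketitle

\begin{abstract}
This work asks how well $N$ mobile sensors can be guaranteed to cover a compact convex workspace of dimension $n\geq2$ with a continuous positive density. Suppose that $N\geq4$ and that the motion is collision-free and continuous in the initial configuration. We show that, at every time, some initial configuration in a fixed compact set yields a locational cost of at least $1-1/n$ times that of a \emph{single} optimally placed sensor. Some initial configuration also yields a centroid error at least equal to an explicit bound, which tends to a positive constant as $N\to\infty$. For a uniform density in the plane, this constant is sharp within a factor of four. No choice of gains, dwell times, or sensing range avoids these bounds. One binary decision removes both obstructions. If the motion may have $K\geq2$ branches of continuity, then centroid errors of order $N^{-1/n}$ can be guaranteed, and the best guaranteed cost is asymptotically exactly $(K/(K-1))^{2/n}$ times the optimum. The upper bounds are attained by centralized controllers driven by arbitrary asynchronous timers.
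\end{abstract}

\section{Introduction}
\subsection{Motivation}
Lloyd's method~\cite{Lloyd} improves a quantizer by moving each of its points to the centroid of the corresponding Voronoi cell. Cort\'es et al.~\cite{Cortes} turned this rule into a distributed controller for a multi-agent system (MAS) of mobile sensors. Zegers, Phillips, and Hicks~\cite{ZPH} gave a timer-based version, in which an agent measures only when its timer expires and holds its velocity in between. Their objective is \emph{$\nu$-approximate coverage}: every agent should be within a prescribed distance $\nu$ of its centroid.

The main theorem of~\cite{ZPH} is an attractivity statement about individual solutions, and it does not say when the objective is met. Its authors suggest seeking exponential stability, or a reformulation suited to Lyapunov or contraction methods. A global result of either kind would provide a deadline that is valid for all initial configurations in a given compact set. We determine how far such an improvement can go, even when the controller is redesigned completely.

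\subsection{Background}
A timer makes no decision that depends on the positions of the agents. Once its reset values are fixed, a continuous sampled feedback law produces a motion that depends continuously on the initial configuration. A controller that makes $b$ binary decisions, with continuous behavior after each sequence of outcomes, instead has up to $2^b$ \emph{branches} of continuity.

In the plane or in space, two agents can be placed at any bearing from one another, and a continuous motion cannot undo this freedom without a collision. It is therefore no surprise that some initial configurations fail to reach a prescribed optimum. However, coverage does not prescribe a destination, and with many agents \emph{every} well-spread configuration has small cells, small centroid errors, and a small cost. One might expect the loss due to continuity to vanish as $N$ grows. We show that it does not.

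\subsection{Review of Prior Art}
The triggered controllers of~\cite{Nowzari,Ajina,Rodriguez}, like those of~\cite{Cortes,ZPH}, come with convergence theorems for particular feedback laws. The negative results known to us also concern particular algorithms, as in~\cite{Vickery}, or the non-uniqueness and stability of centroidal Voronoi configurations (CVCs)~\cite{DFG,Urschel}. We know of no earlier lower bound on centroid error or locational cost that applies to all continuous collision-free controllers.

Topological obstructions to global stabilization are classical~\cite{Bhat}; see~\cite{Belabbas} for formations and~\cite{Baryshnikov} for the discontinuities that they force. Counting the branches of an algorithm by cohomology goes back to Smale~\cite{Smale}, and it underlies Farber's theory of motion planning~\cite{Farber}. The closest result to ours is Roth's computation of the Lusternik--Schnirelmann category of the space of $N$ distinct points in $\RR^n$~\cite[Theorem 1.2]{Roth}. In our terms, it says that exactly $N$ branches are needed to reach \emph{one prescribed} configuration. It does not say what can be achieved with fewer.

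We borrow the cup-product argument from this literature. We also borrow the product of spheres in~\eqref{eq:torus} and the idea of sorting configurations by their number of distinct projections, both from~\cite{MasKu} and~\cite[Sections 7--8]{Farber}. Related classes were used to study the packing of hard disks in~\cite{BBK,Alpert}.

\subsection{Contributions}
For every compact convex workspace of dimension $n\geq2$ with a continuous positive density, this work contributes
\begin{enumerate}
\item a lower bound on the centroid error and on the cost that any continuous collision-free motion of $N\geq4$ agents can guarantee, with limits that stay positive as $N\to\infty$ (Theorem~\ref{thm:floor}(a));
\item the same bounds for continuous motions that treat all agents alike, even if the agents may pass through one another in transit (Theorem~\ref{thm:floor}(b)); and
\item the exact asymptotic cost ratio $(K/(K-1))^{2/n}$ for collision-free controllers with $K\geq2$ branches, together with guaranteed centroid errors of order $N^{-1/n}$ (Theorem~\ref{thm:price}).
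\end{enumerate}
The bounds in 1) apply to the controller of~\cite{ZPH} under its dwell-time condition whenever its timer intervals have a common point (Corollary~\ref{cor:ZPH}).

Two constructions are new, to our knowledge. The first forces the agents to alternate between two nearby concentric circles, a pattern that is far from centroidal. The second uses $K$ branches to occupy $N-\lceil N/K\rceil+1$ prescribed sites to any desired accuracy.

The lower bounds are worst-case over initial configurations. They do not preclude attractivity or local exponential stability. The controllers giving the upper bounds are centralized.

\section{Preliminaries}
\subsection{Notation}
Fix $n\geq2$ and $N\geq2$. Let $[N]\triangleq\{1,\dots,N\}$, let $\Sp$ be the unit sphere of $\RR^n$, and let $\TT\triangleq\Sp^{N-1}$ be the product of $N-1$ copies of $\Sp$. Let $\conf$ be the set of $x=(x_p)_{p\in[N]}\in(\RR^n)^N$ with pairwise distinct entries. For $x\in\conf$, define the bearings
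\[
\theta_{pq}(x)\triangleq\frac{x_q-x_p}{\Vert x_q-x_p\Vert},\qquad \theta_p\triangleq\theta_{p,p+1}.
\]
A map between sets of configurations is \emph{anonymous} if it commutes with every permutation of the agents.

\subsection{Topological Facts}
Cohomology is Alexander--Spanier cohomology with coefficients in $\ZZ_2$, which agrees with singular cohomology on manifolds. Let $o$ generate $H^{n-1}(\Sp)$, and let $o_p$ be its pullback to $\TT$ from the $p$th factor. Any product of distinct $o_p$ is nonzero. Let $\omega_{pq}=\omega_{qp}\triangleq\theta_{pq}^*o$. We use the following facts.
\begin{enumerate}
\item[(F1)] If finitely many arbitrary subsets $Y_i$ cover $\TT$, and $a_i\in H^*(\TT)$ vanishes on $Y_i$, then $\prod_i a_i=0$. Indeed, every subset of a metric space is taut~\cite{Spanier}, so $a_i$ vanishes on an open neighborhood of $Y_i$. The product then comes from $H^*(\TT,\TT)=0$.
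\item[(F2)] The classes $\omega_{pq}$ with $p<q$ form a basis of $H^{n-1}(\conf)$. For $N\geq3$, they satisfy $\omega_{12}\omega_{13}+\omega_{12}\omega_{23}+\omega_{13}\omega_{23}=0$~\cite{Cohen}.
\item[(F3)] An odd continuous map $\Sp\to\Sp$ has odd degree~\cite[Proposition 2B.6]{Hatcher}. An even one factors through projective space and has even degree.
\item[(F4)] There is an anonymous retraction of $\conf$ onto a compact subset that is invariant under permutations~\cite[Theorem 3.13]{BZ}.
\end{enumerate}

\section{Problem Formulation}
Let $\wspc\subset\RR^n$ be compact and convex with nonempty interior, and let $\varphi\colon\wspc\to\RR_{>0}$ be continuous. Agent $p\in[N]$ obeys $\dot x_p=u_p$. The admissible configurations form the set $\free\triangleq\conf\cap\wspc^N$. For $x\in\free$, the Voronoi cell $V_p(x)$ consists of the points of $\wspc$ for which agent $p$ is a nearest agent. It is a convex body, and its $\varphi$-weighted centroid $\cent_p(x)$ lies in its interior and is continuous on $\free$. Let
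\begin{gather*}
e_p(x)\triangleq\cent_p(x)-x_p,\qquad E(x)\triangleq\max_{p}\Vert e_p(x)\Vert,\\
\locost(x)\triangleq\int_\wspc\min_p\Vert x_p-z\Vert^2\varphi(z)\,\dd z .
\end{gather*}
The MAS achieves \emph{$\nu$-approximate coverage} at $x$ if $x\in\free$ and $E(x)\leq\nu$. A CVC is a configuration with $E(x)=0$.

Let $\locost_m^*$ be the least locational cost of $m$ points. Let $\rho_m$ be the least radius for which $m$ balls centered in $\wspc$ cover $\wspc$. Zador's theorem~\cite[Theorem 6.2]{GL} states that
\begin{equation}\label{eq:zador}
\lim_{m\to\infty}m^{2/n}\locost_m^*\ \text{ exists in }(0,\infty).
\end{equation}
Let $\bar\cent$ be the centroid of $\wspc$ with respect to $\varphi$, and define
\[
R\triangleq\max_{z\in\wspc}\Vert z-\bar\cent\Vert,\qquad B\triangleq(n+1)\frac{\max\varphi}{\min\varphi}.
\]
Then $\rho_1\leq R$. Moreover, $\rho_m\leq2R/(m^{1/n}-1)$ for $m\geq2$, since a maximal $\rho$-separated subset of $\wspc$ has at most $(1+2R/\rho)^n$ points.

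\section{Hybrid System Modeling}
Fix a speed limit $k_1>0$ and timer parameters $0<T_1^p\leq T_2^p$. A \emph{schedule} assigns to each agent $p$ event times $0=t_0^p<t_1^p<\cdots$ with $t_{k+1}^p-t_k^p\in[T_1^p,T_2^p]$. The timer is reset at $t_k^p$, so the agent knows $t_{k+1}^p$ at that moment. The hybrid system $\hyb$ of~\cite{ZPH} has a parameter $\tilde\nu>0$ and applies
\begin{equation}\label{eq:ZPH}
u_p(t)=\frac{k_1\,e_p(x(t_k^p))}{\max\{\tilde\nu,\Vert e_p(x(t_k^p))\Vert\}},\quad t\in[t_k^p,t_{k+1}^p).
\end{equation}
We allow far more general laws.

\begin{definition}
A \emph{motion} is a map $X\colon\free\times\RR_{\geq0}\to\free$ with $X(x,0)=x$. It has \emph{$K$ branches} if $\free$ is a union of $K$ arbitrary subsets $A_i$ such that $X$ is continuous on each $A_i\times\RR_{\geq0}$.

A \emph{$K$-branch timer-based controller} assigns a $K$-branch motion to every schedule. The velocity of each agent must be constant between its events and have norm at most $k_1$. It may depend on the initial configuration and on the resets made so far. \done
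\end{definition}

Motions are collision-free by definition. No restriction is placed on sensing, communication, or memory.

\begin{definition}\label{def:guarantee}
A controller \emph{guarantees} the tolerance $\nu$ if, for every compact set of initial configurations in $\free$, there is a time $t^*$ such that $E(X(x,t))\leq\nu$ for all $x$ in that set, all $t\geq t^*$, and all schedules. A guaranteed cost is defined in the same way using $\locost$. Let $\nu_K(N)$ and $\ell_K(N)$ be the infima of the tolerances and costs that $K$-branch timer-based controllers guarantee. \done
\end{definition}

\begin{remark}\label{rem:stability}
Each of the following properties, if uniform over schedules, guarantees every tolerance above $\nu$. The first is an estimate $E(X(x,t))\leq\nu+C(x)\exp(-\lambda t)$ with $\lambda>0$ and $C$ locally bounded. The second is convergence, uniformly on compact sets, to a compact subset of $\free$ on which $E\leq\nu$. The latter is what a global $\mathcal{KL}$ stability estimate for such a set provides. Hence, a lower bound on $\nu_1(N)$ limits both kinds of result.

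Note that $K$ counts decision sequences of the whole network. A logic variable with two values can create many branches if it switches at state-dependent times. \done
\end{remark}

\section{Cell-Width and Alignment Analysis}
Two lemmas prepare the lower bounds. The first says that an agent with a close neighbor and a small error has a thin cell. It is a weighted form of Minkowski's inequality for the centroid of a convex body.

\begin{lemma}\label{lem:width}
Let $x\in\free$ and $p\neq q$. Put $d\triangleq\Vert x_q-x_p\Vert$ and $\mu\triangleq(x_p+x_q)/2$. Then every $z\in V_p(x)$ satisfies
\[
0\leq\langle\mu-z,\theta_{pq}(x)\rangle\leq B\big(\Vert e_p(x)\Vert+d/2\big).
\]
\done
\end{lemma}
\begin{proof}
The affine function $g(y)\triangleq\langle\mu-y,\theta_{pq}\rangle$ is nonnegative on $V_p$. For $\lambda\in[0,1]$, the set $\lambda z+(1-\lambda)V_p$ lies in $V_p$ and has the fraction $(1-\lambda)^n$ of its volume. On this set, $g\geq\lambda g(z)$. Integrating over $\lambda$ shows that the unweighted mean of $g$ on $V_p$ is at least $g(z)/(n+1)$. The $\varphi$-weighted mean, which equals $g(\cent_p)$, is therefore at least $g(z)/B$. Finally, $g(\cent_p)=d/2-\langle e_p,\theta_{pq}\rangle$.
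\end{proof}

Fix any ball in the interior of $\wspc$, with center $y_0$ and radius $\delta_0$. One may think of it as the depot from which the sensors are released. Define $\iota\colon\TT\to\free$ by
\begin{equation}\label{eq:torus}
\iota(s)_1\triangleq y_0,\qquad\iota(s)_{p+1}\triangleq\iota(s)_p+3^{-p}\delta_0\,s_p .
\end{equation}
These points are distinct and lie in the ball, and $\theta_p(\iota(s))=s_p$. Let $\cpt\triangleq\iota(\TT)$.

Call a continuous map $h$ from a subset $Y\subset\TT$ to $\free$ \emph{faithful} if $h^*\omega_{p,p+1}=o_p|_Y$ for all $p\in[N-1]$. If a motion $X$ is continuous on $A\times\RR_{\geq0}$, then for every $t$,
\begin{equation}\label{eq:faithful}
s\mapsto X(\iota(s),t)\ \text{ is faithful on }\iota^{-1}(A),
\end{equation}
because $X$ is a homotopy between this map and $\iota$. The second lemma lets us prescribe bearings, even as functions of the resulting configuration.

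\begin{lemma}\label{lem:align}
Let $Y_1,\dots,Y_K$ cover $\TT$, and let $h_i\colon Y_i\to\free$ be faithful. Let $I_1,\dots,I_K$ be disjoint subsets of $[N-1]$. For each $p\in[N-1]$, let $v_p\colon\free\to\Sp$ be continuous and not onto. Then there are $i\in[K]$ and $x\in h_i(Y_i)$ such that $\theta_p(x)=v_p(x)$ for all $p\in I_i$. \done
\end{lemma}
\begin{proof}
Otherwise, the sets
\[
Y_{i,p}\triangleq\{s\in Y_i\colon\theta_p(h_i(s))\neq v_p(h_i(s))\},\quad p\in I_i,
\]
cover $\TT$. On $Y_{i,p}$, the segment from $\theta_p\circ h_i$ to $-v_p\circ h_i$ avoids the origin, so normalizing it gives a homotopy between these maps. The second map omits a point of $\Sp$ and is null-homotopic. Thus $o_p$ vanishes on $Y_{i,p}$. By (F1), a product of distinct classes $o_p$ is zero, which is false.
\end{proof}

\section{Lower Bound Analysis}
For $N\geq4$ and $\alpha\in(0,\pi/2)$, define
\begin{equation}\label{eq:floor}
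\epsilon_\alpha\triangleq\frac{\tan\frac{\pi}{N-1}}{2\cos\alpha},\qquad
\floorN\triangleq R\sup_{\alpha}\frac{\sin\alpha-B\epsilon_\alpha}{B+\sin\alpha}.
\end{equation}
Then $\floorN\to R/(B+1)$ as $N\to\infty$. For a uniform density in the plane, $\floorN$ is positive for $N\geq11$ and tends to $R/4$.

\begin{theorem}\label{thm:floor}
Let $N\geq4$.

(a) Let $X$ be a one-branch motion, let $t\geq0$, and put $f\triangleq X(\cdot,t)$. Then
\begin{equation}\label{eq:main}
\max_{\cpt}E\circ f\geq\floorN,\qquad\max_{\cpt}\locost\circ f\geq\Big(1-\frac1n\Big)\locost_1^*.
\end{equation}

(b) There is a compact set $\cpt'\subset\free$, invariant under permutations, such that every continuous anonymous map $f\colon\cpt'\to\free$ satisfies~\eqref{eq:main} with $\cpt'$ in place of $\cpt$. \done
\end{theorem}
\begin{proof}
Steps 1--3 show that the image of any faithful map $h\colon\TT\to\free$ contains configurations satisfying the two bounds. By~\eqref{eq:faithful}, this proves (a). Step 4 deduces (b). We use Lemma~\ref{lem:align} with $K=1$ and $I_1=[N-1]$.

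\textbf{Step 1: the cost.} Let $\Sigma\triangleq\int_\wspc(z-\bar\cent)(z-\bar\cent)^\top\varphi(z)\,\dd z$, so that $\locost_1^*=\operatorname{tr}\Sigma$. Let $v$ be a unit eigenvector for the least eigenvalue of $\Sigma$. With $v_p\equiv v$, Lemma~\ref{lem:align} gives $x\in h(\TT)$ whose agents all lie on one line parallel to $v$. The weighted integral of the squared distance to such a line is least when the line passes through $\bar\cent$. Hence,
\[
\locost(x)\geq\operatorname{tr}\Sigma-v^\top\Sigma v\geq(1-1/n)\locost_1^*.
\]

\textbf{Step 2: forcing two circles.} Fix $\alpha\in(0,\pi/2)$. Place the origin at a point of $\wspc$ farthest from $\bar\cent$, so that $\Vert\bar\cent\Vert=R$. For $z\in\wspc$, the inequality $\Vert z-\bar\cent\Vert\leq R$ gives $\Vert z\Vert^2\leq2\langle z,\bar\cent\rangle$. Thus,
\begin{equation}\label{eq:half}
\langle z,\bar\cent\rangle>0\quad\text{for all }z\in\wspc\setminus\{0\}.
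\end{equation}
Choose a unit vector $a$ orthogonal to $\bar\cent$. For $x\in\free$ and $p\in[N-1]$, let
\[
d_p\triangleq\Vert x_{p+1}-x_p\Vert,\quad\mu_p\triangleq\frac{x_p+x_{p+1}}2,\quad w_p\triangleq\frac{\mu_p}{\Vert\mu_p\Vert}.
\]
By~\eqref{eq:half}, $\langle\mu_p,\bar\cent\rangle>0$, so $w_p$ is defined and $w_p\neq\pm a$. Let $w_p^\perp$ be the unit vector along $a-\langle a,w_p\rangle w_p$. Define
\begin{gather*}
\gamma_p\triangleq d_p\Vert\mu_p\Vert,\quad\gamma\triangleq\min_p\gamma_p,\quad\sigma_p\triangleq(-1)^p\frac{\gamma\sin\alpha}{\gamma_p},\\
v_p\triangleq\sqrt{1-\sigma_p^2}\;w_p^\perp+\sigma_pw_p .
\end{gather*}
Each $v_p$ is continuous on $\free$. It never equals $-a$, because $v_p$ and $a$ both have a positive component along $w_p^\perp$. Lemma~\ref{lem:align} therefore gives $x\in h(\TT)$ with $\theta_p(x)=v_p(x)$ for all $p$. Fix this $x$.

We have
\begin{equation}\label{eq:radii}
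\Vert x_{p+1}\Vert^2-\Vert x_p\Vert^2=2\gamma_p\sigma_p=2(-1)^p\gamma\sin\alpha .
\end{equation}
Hence, the norms of the agents alternate between two values $r_-<r_+$. The vectors $x_p,x_{p+1}$ span a parallelogram with the same area as that spanned by $\mu_p$ and $x_{p+1}-x_p$, namely $\gamma_p\sqrt{1-\sigma_p^2}>0$. Thus $r_->0$, and the angle $\beta_p$ between $x_p$ and $x_{p+1}$ satisfies
\begin{equation}\label{eq:area}
r_-r_+\sin\beta_p=\sqrt{\gamma_p^2-\gamma^2\sin^2\alpha}.
\end{equation}

Both $x_p$ and $x_{p+1}$ lie in the plane spanned by $a$ and $w_p$. By~\eqref{eq:half}, neither lies on the line $\RR a$. This plane is therefore the same for all $p$, and all agents lie in one open half of it bounded by $\RR a$. Since $x_{p+1}-x_p$ has a positive component along $w_p^\perp$, the angle between $a$ and $x_p$ decreases strictly with $p$. Consequently, $\sum_p\beta_p<\pi$.

\textbf{Step 3: the error.} Choose $j$ with $\gamma_j=\gamma$. By~\eqref{eq:area}, $\sin\beta_j\leq\sin\beta_p$ for all $p$. Since $\beta_p+\beta_j<\pi$ for $p\neq j$, the inequality $\beta_p<\beta_j$ would imply $\sin\beta_p<\sin\beta_j$. So $\beta_j$ is the least angle, and $\beta_j<\pi/(N-1)<\pi/2$. Using~\eqref{eq:area} and $\langle x_j,x_{j+1}\rangle=\Vert\mu_j\Vert^2-d_j^2/4$, we obtain
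\[
\tan\beta_j=\frac{d_j\Vert\mu_j\Vert\cos\alpha}{\Vert\mu_j\Vert^2-d_j^2/4}\geq\frac{d_j\cos\alpha}{\Vert\mu_j\Vert}.
\]
Hence, $d_j/2\leq\epsilon_\alpha\Vert\mu_j\Vert$.

Write $\{p,q\}=\{j,j+1\}$ with $\Vert x_p\Vert=r_-$. No agent is nearer to the origin than agent $p$, so $0\in V_p(x)$. By~\eqref{eq:radii}, $\langle\mu_j,\theta_{pq}\rangle=\Vert\mu_j\Vert\sin\alpha$. Lemma~\ref{lem:width} with $z=0$ now yields
\begin{equation}\label{eq:first}
(\sin\alpha-B\epsilon_\alpha)\Vert\mu_j\Vert\leq B\,E(x).
\end{equation}
On the other hand, $\bar\cent$ is a convex combination of the centroids of the cells, so
\begin{equation}\label{eq:second}
R\leq r_++E(x)\leq(1+\epsilon_\alpha)\Vert\mu_j\Vert+E(x).
\end{equation}
If $\sin\alpha>B\epsilon_\alpha$, multiplying~\eqref{eq:second} by $\sin\alpha-B\epsilon_\alpha$ and applying~\eqref{eq:first} gives
\[
(\sin\alpha-B\epsilon_\alpha)R\leq(B+\sin\alpha)E(x).
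\]
Otherwise, this inequality is trivial. Since $\alpha$ was arbitrary and $h(\TT)$ is compact, $\max E\circ h\geq\floorN$.

\textbf{Step 4: anonymous maps.} Compose the retraction in (F4) with a translation and a scaling, applied to each agent, that move its image into $\wspc^N$. This gives a continuous anonymous map $\pi\colon\conf\to\cpt'$ onto a compact invariant set $\cpt'\subset\free$. Given $f$ as in (b), let $g\triangleq f\circ\pi$, regarded as a map $\conf\to\conf$. We claim that $g^*\omega_{pq}=\omega_{pq}$ for all $p\neq q$. Then $g\circ\iota$ is faithful and takes values in $f(\cpt')$, so (b) follows from Steps 1--3.

Define $\zeta_{kl}\colon\Sp\to\conf$ by placing agent $k$ at $s$, agent $l$ at $-s$, and the other agents at fixed points outside the unit ball. Then $\zeta_{kl}^*\omega_{kl}=o$, and all other basis classes pull back to zero. By (F2), the coefficient of $\omega_{kl}$ in $g^*\omega_{pq}$ is the degree modulo two of $\theta_{pq}\circ g\circ\zeta_{kl}$. Replacing $s$ by $-s$ exchanges agents $k$ and $l$. This map is therefore odd when $\{k,l\}=\{p,q\}$ and even when the two pairs are disjoint. By (F3), the coefficients in these cases are $1$ and $0$, respectively. By anonymity, the coefficient has a common value $\kappa\in\ZZ_2$ whenever the pairs share exactly one index.

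Suppose $\kappa=1$. Then $g^*\omega_{pq}$ is the sum of the $\omega_{kl}$ over all pairs that meet $\{p,q\}$. Define $\zeta\colon\Sp\times\Sp\to\conf$ by $x_4=0$, $x_1=s$, and $x_2=2s'$, with the other agents fixed outside the ball of radius two. Let $o,o'$ denote the classes of the two factors. Under $\zeta$, the class $\omega_{14}$ pulls back to $o$, the classes $\omega_{12}$ and $\omega_{24}$ pull back to $o'$, and the others pull back to zero. Hence,
\[
\zeta^*g^*\omega_{12}=o,\quad\zeta^*g^*\omega_{13}=o+o',\quad\zeta^*g^*\omega_{23}=0 .
\]
The relation in (F2) then gives $oo'=0$, a contradiction. Thus $\kappa=0$, which proves the claim.
\end{proof}

Part (a) uses neither the timers nor the speed limit. It therefore also covers continuous-time feedback and dynamic timers, provided the resulting motion is continuous and collision-free. Part (b) concerns only the positions at one instant. It shows that identical agents with synchronized timers gain nothing by passing through one another on the way.

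\begin{remark}
Some hypothesis of this kind is necessary. If labeled agents may collide in transit, agent $p$ can simply travel to the $p$th point of an optimal configuration. The assumption $n\geq2$ is also necessary, since on a line each component of $\free$ is convex. \done
\end{remark}

\begin{corollary}\label{cor:ZPH}
Let $N\geq4$, and suppose that the intervals $[T_1^p,T_2^p]$ share a point $T$ with $k_1T\leq\tilde\nu$. For every $\nu<\floorN$ and every $t\geq0$, some solution of $\hyb$ starting in $\cpt$ fails to achieve $\nu$-approximate coverage at time $t$. Moreover, one solution starting in $\cpt$ has cost at least $(1-1/n)\locost_1^*$ at all of its event times. \done
\end{corollary}
\begin{proof}
Use the schedule $t_k^p=kT$. By~\eqref{eq:ZPH}, each agent moves during one period along the segment toward its sampled centroid, without passing it. After the start of the period, it lies in the interior of its sampled cell. These interiors are disjoint, so~\eqref{eq:ZPH} defines a motion. Induction over the periods shows that this motion is continuous, and Theorem~\ref{thm:floor}(a) gives the first claim.

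Moving each agent toward its centroid does not increase the cost with the cells held fixed, and neither does recomputing the cells. Hence, the sets
\[
\{x\in\cpt\colon\locost(X(x,kT))\geq(1-1/n)\locost_1^*\}
\]
decrease with $k$. They are compact, and they are nonempty by Theorem~\ref{thm:floor}(a). They therefore have a common point.
\end{proof}

The hypotheses of~\cite[Theorem 1]{ZPH} imply $k_1T_2^p<\tilde\nu$. Thus, when the timer intervals have a common point, no tightening of that theorem's dwell-time condition yields the estimates of Remark~\ref{rem:stability} for $\nu<\floorN$.

\section{Branching Analysis}
Fix $K\geq1$, and let
\[
r\triangleq\lceil N/K\rceil,\qquad m\triangleq N-r+1 .
\]
Lemma~\ref{lem:align} can force $r$ agents onto a line. The next lemma shows that a controller need not waste more than $r-1$ agents.

\begin{lemma}\label{lem:sites}
Let $y_1,\dots,y_m$ be distinct interior points of $\wspc$, and let $\epsilon>0$. There are relatively closed sets $A_1,\dots,A_K$ covering $\free$ and continuous maps $\Gamma^i\colon A_i\times[0,1]\to\free$ such that $\Gamma^i(x,0)=x$ and every $y_j$ is within $\epsilon$ of an agent of $\Gamma^i(x,1)$. \done
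\end{lemma}
\begin{proof}
First contract all agents halfway toward $\bar\cent$, which places them in the interior of $\wspc$. Since $n\geq2$, there is a homeomorphism from this interior to $\RR^{n-1}\times\RR$ that sends each $y_j$ to $(0,j)$. It therefore suffices to prove the statement in $\conf$, for the sites $(0,j)$ and an arbitrary tolerance $\epsilon$. Write $x_p=(w_p,h_p)\in\RR^{n-1}\times\RR$, and call $h_p$ the height of agent $p$.

\textbf{Step 1: patterns.} The \emph{pattern} of $x\in\conf$ is
\[
P(x)\triangleq\{(p,q)\colon w_p=w_q,\ h_p<h_q\}.
\]
Its \emph{level} is the number of distinct $w_p$, which lies in $[N]$ and depends only on the pattern. For each of the finitely many patterns $P$, let $S_P\triangleq\{x\colon P(x)=P\}$.

The condition $(p,q)\in P(x)$ is closed in $\conf$, since the agents are distinct. Hence, $\{x\colon P(x)\subset P\}$ is open, and every point in the closure of $S_P$ has a pattern containing $P$. A pattern that strictly contains $P$ has a smaller level. Therefore, a point of $S_P$ has positive distance from $S_{P'}$ whenever $P'\neq P$ has the same level.

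Let $W_P$ be the set of $x$ with $P(x)\subset P$ that are strictly closer to $S_P$ than to every other $S_{P'}$ of the same level. It is open and contains $S_P$, and the sets $W_P$ of one level are disjoint. Choose continuous functions $\lambda_P\geq0$ on $\conf$ that are positive exactly on $W_P$.

Split the $N$ levels into $K$ groups of at most $r$ levels each. Let $\Lambda_i$ be the sum of the $\lambda_P$ whose level is in group $i$, and put
\[
A_i\triangleq\{x\in\conf\colon\Lambda_i(x)=\max_k\Lambda_k(x)\}.
\]
These closed sets cover $\conf$. On $A_i$, we have $\Lambda_i>0$, and at most $r$ of its terms are nonzero at any point.

\textbf{Step 2: many distinct heights.} A vector in $\RR^N$ has at most $N-r$ distinct entries exactly when it is constant on the blocks of some partition of $[N]$ into $N-r$ blocks. These vectors form finitely many subspaces $Z$ of codimension $r$. There are none if $r=N$.

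For each pattern $P$, choose $b^P$ in the nonempty open set
\[
\{b\in\RR^N\colon b_p<b_q\text{ for all }(p,q)\in P\}.
\]
Make the choices so that any $r$ or fewer of these vectors are linearly independent modulo each $Z$. This can be done one vector at a time, since each must avoid only finitely many proper subspaces. Let $Q$ be the compact set of convex combinations of at most $r$ of the $b^P$. Every vector in $Q$ has at least $m$ distinct entries.

For $x\in A_i$, define
\[
b(x)\triangleq\frac1{\Lambda_i(x)}\sum_P\lambda_P(x)\,b^P\in Q,
\]
where the sum is over the patterns whose level is in group $i$. If $\lambda_P(x)>0$, then $P(x)\subset P$. Hence, $b_p(x)<b_q(x)$ for all $(p,q)\in P(x)$.

\textbf{Step 3: rounding.} We construct continuous functions $\hat b_p$ on $A_i$ such that
\begin{enumerate}
\item[(i)] each of $1,\dots,m$ occurs among the $\hat b_p(x)$, and
\item[(ii)] $\hat b_p(x)\leq\hat b_q(x)$ for all $(p,q)\in P(x)$.
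\end{enumerate}
If $m=1$, take $\hat b_p\equiv1$. Otherwise, let $b_{(1)}\leq\dots\leq b_{(N)}$ be the sorted entries of $b\in Q$. By compactness, there is a $\delta>0$ such that at least $m-1$ of the gaps $b_{(k+1)}-b_{(k)}$ are at least $\delta$, for every $b\in Q$. Writing $c_+\triangleq\max\{c,0\}$, set
\[
\psi_b(s)\triangleq\sum_{k=1}^{N-1}\min\Big\{1,\frac{(\min\{s,b_{(k+1)}\}-b_{(k)})_+}{\delta}\Big\}.
\]
This function is continuous in $(b,s)$ and nondecreasing in $s$. The numbers $\psi_b(b_{(k)})$ start at $0$, increase in steps of at most $1$, and end at or above $m-1$. Thus every closed interval of length one in $[0,m-1]$ contains one of them.

The interval $(0,m-1)$ contains $m-2$ disjoint closed intervals of length one. Choose a continuous nondecreasing function $\chi$ that equals $1$ at $0$, equals $2,\dots,m-1$ on these intervals, and equals $m$ on $[m-1,\infty)$. Then $\hat b_p(x)\triangleq\chi(\psi_{b(x)}(b_p(x)))$ satisfies (i) and (ii).

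\textbf{Step 4: the motion.} Let $\hat x_p\triangleq(0,\hat b_p(x))$. For $\lambda\in[0,1)$, the points $(1-\lambda)x_p+\lambda\hat x_p$ are distinct. Indeed, if $w_p\neq w_q$, their first components differ. If $w_p=w_q$, then (ii) preserves the strict order of their heights. With $\Delta(x)\triangleq\max_p\Vert\hat x_p-x_p\Vert$, define
\[
\Gamma_p^i(x,s)\triangleq x_p+\frac{s\,\Delta(x)}{\Delta(x)+\epsilon}\,(\hat x_p-x_p).
\]
Agent $p$ ends within $\epsilon$ of $\hat x_p$, and (i) completes the proof.
\end{proof}

These paths can be followed with any timers.

\begin{lemma}\label{lem:track}
Let $A_i$ and $\Gamma^i$ be as in Lemma~\ref{lem:sites}, and let $i(x)$ be the least index with $x\in A_i$. There is a $K$-branch timer-based controller that brings the MAS from $x$ to rest at $\Gamma^{i(x)}(x,1)$. The time required is bounded on compact subsets of $\free$, uniformly over schedules. \done
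\end{lemma}
\begin{proof}
Fix $i$ and omit it from the notation. Put $T_-\triangleq\min_pT_1^p$ and $T_+\triangleq\max_pT_2^p$. For $x\in A$, let $\delta(x)>0$ be the smaller of $k_1T_-$ and one third of the least distance between two agents along $\Gamma(x,\cdot)$. This function is continuous.

There is a continuous $\varrho\colon A\to\RR_{>0}$ such that, for all $p$,
\[
|s-s'|\leq\varrho(x)T_+\ \Longrightarrow\ \Vert\Gamma_p(x,s)-\Gamma_p(x,s')\Vert\leq\delta(x).
\]
Indeed, $A$ is locally compact, so uniform continuity provides a suitable constant near each point. The property persists when $\varrho$ is decreased, so a partition of unity combines these constants.

Let $z_p(t)\triangleq\Gamma_p(x,\min\{\varrho(x)t,1\})$. On $[t_k^p,t_{k+1}^p)$, apply
\[
u_p=\frac{z_p(t_{k+1}^p)-z_p(t_k^p)}{t_{k+1}^p-t_k^p}.
\]
Its norm is at most $\delta(x)/T_-\leq k_1$. At time $t$, agent $p$ is at a convex combination of two points of $\wspc$ that are within $\delta(x)$ of $z_p(t)$. The agents therefore remain in $\wspc$ and never collide. The motion is continuous on $A\times\RR_{\geq0}$, and it rests at $\Gamma(x,1)$ from time $1/\varrho(x)+T_+$ on. This time is bounded on the intersection of the closed set $A$ with any compact subset of $\free$.
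\end{proof}

\begin{theorem}\label{thm:price}
For all speed limits and timer parameters, all $N\geq2$, and all $K\geq1$,
\begin{equation}\label{eq:upper}
\nu_K(N)\leq\rho_{m},\qquad\ell_K(N)\leq\locost^*_{m},
\end{equation}
where $m=N-\lceil N/K\rceil+1$. Moreover, the following hold.

(a) For one branch and $N\geq4$,
\[
\floorN\leq\nu_1(N)\leq R,\qquad\Big(1-\frac1n\Big)\locost_1^*\leq\ell_1(N)\leq\locost_1^*.
\]

(b) For each fixed $K\geq2$, we have $\nu_K(N)=O(N^{-1/n})$ and
\[
\lim_{N\to\infty}\frac{\ell_K(N)}{\locost_N^*}=\Big(\frac K{K-1}\Big)^{2/n}.
\]
\done
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:sites} and~\ref{lem:track}. In the final configuration, the distance from any $z\in\wspc$ to its nearest agent is at most $\min_j\Vert z-y_j\Vert+\epsilon$. Distinct interior sites can approximate any $m$ points of $\wspc$. Choosing nearly optimal sites for the cost and letting $\epsilon\to0$ gives $\ell_K(N)\leq\locost_m^*$. Choosing nearly optimal sites for the covering radius puts each cell, and hence its centroid, within a distance arbitrarily close to $\rho_m$ of its agent. This proves~\eqref{eq:upper}.

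Part (a) follows from~\eqref{eq:upper} with $m=1$ and Theorem~\ref{thm:floor}(a). For $K\geq2$, we have $m>N/2$ and $m/N\to1-1/K$. The bound on $\rho_m$ and~\eqref{eq:zador} give the upper estimates in (b).

For the lower estimate, take any $K$-branch motion and any time $t$. Since $K(r-1)\leq N-1$, there are disjoint sets $I_1,\dots,I_K\subset[N-1]$ of $r-1$ consecutive indices each. Apply~\eqref{eq:faithful} and Lemma~\ref{lem:align} with all $v_p$ equal to one constant vector. Some initial configuration in $\cpt$ then leads, at time $t$, to a configuration $x$ in which $r$ agents are collinear.

These agents lie on a segment in $\wspc$ of length at most $2R$. Divide it into $M$ equal pieces, and replace the $r$ agents by the $M$ midpoints. The distance from any point to its nearest agent increases by at most $R/M$. The triangle inequality in $L^2(\varphi)$ gives
\[
\sqrt{\locost(x)}\geq\sqrt{\locost^*_{N-r+M}}-\frac RM\Big(\int_\wspc\varphi\Big)^{1/2}.
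\]
As $t$ was arbitrary, the same lower bound holds for $\sqrt{\ell_K(N)}$. Take $M=\lceil N^{3/4}\rceil$. Then $(N-r+M)/N\to1-1/K$ and $1/M=o(N^{-1/n})$, because $n\geq2$. The result follows from~\eqref{eq:zador}.
\end{proof}

For fixed $N$, arbitrarily small tolerances can require many more than two branches. The next statement transfers Roth's count from a single target to the coverage objective.

\begin{corollary}
If $\free$ contains only finitely many CVCs, then $\nu_K(N)=0$ if and only if $K\geq N$. \done
\end{corollary}
\begin{proof}
Let $K\geq N$, so that $m=N$. A minimizer of $\locost$ is a CVC~\cite{DFG}, and its points are distinct and interior. Use them as the sites in Lemma~\ref{lem:sites}. For small $\epsilon$, each site receives exactly one agent. Continuity of $E$ gives $\nu_K(N)=0$.

Now let $K<N$, so that $r\geq2$, and suppose $\nu_K(N)=0$. Choose $v\in\Sp$ that is not a bearing of any CVC. As in the preceding proof, Lemma~\ref{lem:align} gives configurations $x^k\in\free$ with $E(x^k)\to0$, each having a pair of agents with bearing $v$. Pass to a subsequence along which the pair is fixed and $x^k$ converges in $\wspc^N$. The limit cannot lie in $\free$, by the choice of $v$.

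Hence, two or more agents converge to a common point $y$. By Lemma~\ref{lem:width}, the cell of each agent converging to $y$ lies in a slab whose width tends to zero. The total volume of these cells therefore tends to zero. Yet, for large $k$, they cover a fixed neighborhood of $y$ in $\wspc$, which has positive volume. This is a contradiction.
\end{proof}

\section{Numerical Example}
The following values are evaluations of the proved bounds. Let $\wspc=[0,1]^2$ and $\varphi\equiv1$, so that $R=1/\sqrt2$, $B=3$, and $\locost_1^*=1/6$.

For $N=30$, taking $\alpha=\pi/3$ in~\eqref{eq:floor} gives $\nu_1(30)>0.098$. For $N=1000$, taking $\alpha=4\pi/9$ gives
\[
\nu_1(1000)>0.169,\qquad\ell_1(1000)\geq1/12 .
\]
With two branches, $m=501$, which suffices for a $22\times22$ grid of sites. Thus,
\[
\nu_2(1000)\leq\sqrt2/44<0.033,\qquad\ell_2(1000)\leq1/2904 .
\]
A single binary decision improves the best guaranteed cost of this network by a factor of at least $242$. In the plane, as $N\to\infty$, two, four, and eight branches give cost ratios of exactly $2$, $4/3$, and $8/7$.

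\section{Conclusion}
In dimension two or more, a continuous collision-free controller cannot guarantee much better coverage with many sensors than with one. For large $N$, the attractivity property sought in~\cite{ZPH} therefore cannot be made uniform on compact sets for small $\nu$, whatever the gains and dwell times. Two branches restore the optimal order of the locational cost, and $K\geq2$ branches cost asymptotically as much as losing a fraction $1/K$ of the sensors.

Three questions remain open. We have located $\nu_1(N)$ only within an asymptotic factor of $B+1$. We have not determined the exact order of $\nu_K(N)$ for fixed $K\geq2$. Finally, we do not know whether the cost ratio $(K/(K-1))^{2/n}$ can be attained using only measurements of Voronoi neighbors.

\end{document}
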